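# On smooth descriptions of subanalytic sets and an augmented Lagrangian method without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a safeguarded augmented Lagrangian method that penalizes all constraints and solves its subproblems to approximate second-order stationarity. We prove that every nonempty compact subanalytic set is the zero set of a $C^\infty$ function, independent of the objective, with which this method needs no constraint qualification. For every $C^2$ objective, all limit points are feasible and Mordukhovich stationary. If the objective is also subanalytic (for instance, real analytic) and the tolerances are of the order of the inverse penalty parameter, then all limit points are Bouligand stationary, hence KKT points under Guignard's condition. Keeping the constraints in the subproblems does not guarantee this, even when exact local minimizers are computed. Moreover, after almost every linear perturbation of a $C^2$ objective, all limit points are strict local minimizers. The function is built from the global geometry of the set, and we do not claim that it is cheap to evaluate.

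**Key words:** Augmented Lagrangian methods, Bouligand stationarity, Guignard's condition, subanalytic sets, global convergence.

**AMS subject classifications:** 90C30, 65K05, 49J53, 32B20.

## 1 Introduction

A local minimizer of a smooth function on a closed set is always *Bouligand stationary* (B-stationary), that is, no tangent direction is a descent direction. Guignard's constraint qualification (CQ), the weakest one, turns this property into the Karush/Kuhn-Tucker (KKT) conditions. General-purpose algorithms deliver less. Their limit points may be infeasible, and the feasible ones are known to be KKT points only under *strict* CQs [6], which are stronger than Guignard's. For the safeguarded augmented Lagrangian method applied to given constraint functions, the weakest strict CQ was found in [4], and the weakest CQ for bounded multipliers in [5].

One way to relax these assumptions is to keep a *lower-level* set of constraints in the subproblems [1]. Andreani, Haeser, da Rosa and Santos [3] recently showed that constant rank, cone continuity and quasinormality conditions are then needed only on that set. They attribute the resulting guarantees to the fact that not all constraints are penalized. This raises a question: is the weakness of full penalization due to penalization itself, or only to the functions that happen to describe the feasible set?

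Keeping constraints has its own limitation. For complementarity, cardinality or rank constraints it leads, under a suitable CQ, to *Mordukhovich stationary* (M-stationary) points [11], at which feasible descent directions may exist. For complementarity and cardinality constraints, Birgin and Martínez [8] obtain B-stationarity by adding special swap steps and assuming linear independence. They remark that, without CQs, they know of no method that guarantees B-stationarity for general nonlinear constraints.

Second-order information is known to help for particular structures. For complementarity constraints satisfying a linear independence condition, it gives M-stationary limits in Scholtes' regularization [15] and in the augmented Lagrangian method [7], and B-stationary limits under an additional strict complementarity assumption [15]. For certain sets, such as matrices of bounded rank, second-order points of a smooth parametrization are B-stationary [12]. On an arbitrary closed set, projected gradient descent accumulates at B-stationary points [13], but it relies on nonlocal projection steps rather than on a local stationarity test.

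We answer the question for every nonempty compact subanalytic set $\Omega$. This class contains all compact sets defined by finitely many analytic equations and inequalities, with or without complementarity, cardinality, rank or integrality constraints. We construct a single $C^\infty$ constraint $\Phi(x)=0$ that describes $\Omega$ and apply to it the second-order augmented Lagrangian method of [2], with penalty parameters $\rho_k\to+\infty$ and tolerances $\varepsilon_k\to0$. For every $C^2$ objective $f$ we prove that:

- every limit point is feasible and M-stationary (Theorem 4.1);
- if $f$ is subanalytic and $\{\rho_k\varepsilon_k\}$ is bounded, every limit point is B-stationary (Theorem 4.2);
- after almost every linear perturbation of $f$, every limit point is a strict local minimizer (Theorem 4.3).

The second statement is our main result. It involves no CQ, strict complementarity, genericity or auxiliary variables. It is an existence theorem about formulations: $\Phi$ is defined through a global minimization over $\Omega$, so it does not give a practical method that uses only the original constraint functions. Also, unlike in [3], the objective must be defined outside $\Omega$ and the multipliers are in general unbounded.

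Section 2 presents the algorithm and the facts from subanalytic geometry that we need. The function $\Phi$ is constructed in Section 3, and the convergence theorems are proved in Section 4. Section 5 compares the result with the lower-level approach and shows that its assumptions on the objective and on the subproblems cannot be dropped. Section 6 has final remarks.

**Notations.** The Euclidean inner product and norm are $a\cdot b$ and $\|a\|$. For a symmetric matrix $A$ we write $A[a,b]:=a\cdot Ab$, and $A\succeq0$ means that $A$ is positive semidefinite.

## 2 Preliminaries

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega, \tag{P}$$

where $f\colon\mathbb R^n\to\mathbb R$ is of class $C^2$ and $\Omega\subset\mathbb R^n$ is nonempty, compact and subanalytic. The tangent cone $T_\Omega(x)$ consists of all $d$ with $\liminf_{t\downarrow0}\operatorname{dist}(x+td,\Omega)/t=0$. Its polar is the regular normal cone $\widehat N_\Omega(x)$. The graph of the limiting normal cone $N_\Omega$ is the closure of the graph of $\widehat N_\Omega$.

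**Definition 2.1.** *A point $\bar x\in\Omega$ is* B-stationary *when $-\nabla f(\bar x)\in\widehat N_\Omega(\bar x)$, and* M-stationary *when $-\nabla f(\bar x)\in N_\Omega(\bar x)$.*

**Definition 2.2.** *A* smooth description *of $\Omega$ is a $C^2$ function $\Phi\colon\mathbb R^n\to[0,+\infty)$ whose zero set is $\Omega$.*

Given a smooth description, we penalize the constraint $\Phi(x)=0$ by means of

$$L_\rho(x;\lambda):=f(x)+\frac\rho2\Big(\Phi(x)+\frac\lambda\rho\Big)^2 .$$

**Algorithm 1: Second-order safeguarded augmented Lagrangian method**

*Step 0.* Choose a compact interval $\Lambda$, a number $\bar\lambda_1\in\Lambda$, and positive sequences $\rho_k\to+\infty$ and $\varepsilon_k\to0$. Set $k:=1$.

*Step 1.* Compute $x^k\in\mathbb R^n$ such that
$$\|\nabla L_{\rho_k}(x^k;\bar\lambda_k)\|\le\varepsilon_k,\qquad \nabla^2L_{\rho_k}(x^k;\bar\lambda_k)+\varepsilon_kI\succeq0 .$$

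*Step 2.* Put $\lambda_k:=\bar\lambda_k+\rho_k\Phi(x^k)$ and choose $\bar\lambda_{k+1}\in\Lambda$. Increase $k$ by one and return to Step 1.

**Remark 1.** *If $f$ is bounded below and $\Phi$ is coercive, as ours will be, each subproblem has a global minimizer. Step 1 is then well defined for any tolerance. The choice $\Lambda=\{0\}$ gives the external penalty method.*

We call a set or function *definable* when it is globally subanalytic. This class contains the semialgebraic sets and the compact subanalytic sets. It is closed under Boolean operations and projections, hence under all first-order definitions. We use the following facts from [17, 18].

**(S1)** If $A$ is definable and $a\in\operatorname{cl}A$, there is a definable curve $\gamma\colon(0,1)\to A$ with $\gamma(t)\to a$ as $t\downarrow0$.

**(S2)** A definable function $g\colon(0,1)\to\mathbb R$ is analytic for small $t$. Either it vanishes for small $t$, or there are $c\neq0$ and a rational $a$, its *order*, such that $g(t)/t^a\to c$ and $tg'(t)/g(t)\to a$. In particular, $tg'=O(|g|)$, and $tg'\to0$ when $g$ is bounded.

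**(S3)** Let $A\subset X\times\mathbb R^\ell$ be definable, with closed fibres $A_x$. Then $X$ has a finite partition into definable sets $X_i$ such that $A\cap(X_i\times\mathbb R^\ell)$ is closed in $X_i\times\mathbb R^\ell$ [17, Chapter 6, §2].

**(S4)** Given finitely many definable sets and functions, there is a finite partition of the space into definable $C^2$ manifolds (*strata*) such that each set is a union of strata, each function is $C^2$ on the strata of its domain, and Whitney's conditions hold. Namely, suppose that points $q^k$ of one stratum converge to a point $\bar x$ of a stratum $Y$, and that their tangent spaces converge to $T$. Then (a) $T\supset T_Y(\bar x)$, and (b) $T$ contains every limit of $(q^k-y^k)/\|q^k-y^k\|$ with $y^k\in Y$, $y^k\to\bar x$.

**(S5)** A nonempty definable set satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$. A definable set with fibres of dimension at most $\ell$ over a base of dimension $j$ has dimension at most $j+\ell$.

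Statements about definable curves always refer to sufficiently small $t>0$.

## 3 A smooth description of the feasible set

The level sets of $\Phi$ will be smoothed boundaries of unions of small balls centred in $\Omega$. The radius grows as the centre approaches a singular part of $\Omega$, in the same way as the region $x_1x_2\le s$ of [15] widens near the origin. We first specify these parts.

**Lemma 3.1.** *There is a partition of $\Omega$ into nonempty definable sets $X_1,\dots,X_m$ with the following property. If $\bar x,y^k\in X_i$, $y^k\to\bar x$, $t_k\to0^+$ and $d\in\mathbb R^n$, then*
$$\operatorname{dist}(y^k+t_kd,\Omega)/t_k\to0\quad\Longleftrightarrow\quad d\in T_\Omega(\bar x).$$

*Proof.* Apply (S3) with $X=\Omega$ and
$$A_x:=\operatorname{cl}\{(d,t,\alpha)\mid t>0,\ \alpha=\operatorname{dist}(x+td,\Omega)/t\}.$$
The quotients in the statement lie in $[0,\|d\|]$, and each of their cluster values $\alpha$ satisfies $(d,0,\alpha)\in A_{\bar x}$. The function $\operatorname{dist}(\bar x+td,\Omega)/t$ is $1$-Lipschitz in $d$ and, by (S2), has a limit as $t\downarrow0$. Hence $\alpha$ equals this limit, which is zero exactly when $d\in T_\Omega(\bar x)$. □

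Fix such a partition and let $d_i(p):=\operatorname{dist}(p,X_i)$. For $p\in\Omega$, $\eta\in(0,1/m)$ and $s>0$, let $R=R(p,\eta,s)$ be the positive solution of

$$R\prod_{i=1}^m\big(R+\eta\,d_i(p)\big)=s. \tag{1}$$

It is a smooth function of $(d_1,\dots,d_m,\eta,s)$. With $\theta_i:=\eta d_i/(R+\eta d_i)\in[0,1)$ and $D:=1+\sum_i(1-\theta_i)$, we have

$$\frac{\partial R}{\partial d_i}=-\frac{\eta R}{D(R+\eta d_i)},\qquad \frac{\partial R}{\partial\eta}=-\frac{R}{D\eta}\sum_i\theta_i,\qquad \frac{\partial R}{\partial s}=\frac R{Ds}. \tag{2}$$

In particular, $R$ is $m\eta$-Lipschitz in $p$. Moreover, by (1),

$$R^{m+1}\le s\le R\,(R+\operatorname{diam}\Omega)^m. \tag{3}$$

For $\zeta=(z,\eta,s)$ with $z\in\mathbb R^n$, define

$$F(\zeta,p):=\|z-p\|-R(p,\eta,s),\qquad W(\zeta):=\min_{p\in\Omega}F(\zeta,p),$$

and let $\Pi(\zeta)$ be the set of minimizers. The function $W$ is definable, locally Lipschitz, $1$-Lipschitz in $z$, and negative when $z\in\Omega$.

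On $Z:=\{\zeta\mid z\notin\Omega\}$, the derivatives of $F$ in $\zeta$ are continuous in $(\zeta,p)$. Hence $W$ is locally semiconcave on $Z$, that is, locally the sum of a concave function and a quadratic. By (S4), $W$ is $C^2$ on a definable open set $Z_2\subset Z$ such that $Z\setminus Z_2$ has measure zero. Since $F(\cdot,p)-W\ge0$, we have

$$\nabla W(\zeta)=\nabla_\zeta F(\zeta,p),\qquad \nabla^2_\zeta F(\zeta,p)-\nabla^2W(\zeta)\succeq0\qquad(\zeta\in Z_2,\ p\in\Pi(\zeta)). \tag{4}$$

**Definition 3.1.** *A* contact *is a pair $(\zeta,p)$ with $W(\zeta)=0$ and $p\in\Pi(\zeta)$. Its* radius *is $r:=\|z-p\|=R(p,\eta,s)$ and its* direction *is $v:=(z-p)/r$. Its* curvature *along $w\in\mathbb R^n$ is*
$$Q(\zeta,p;w):=\limsup\ \nabla^2_zW(\tilde\zeta)[\tilde w,\tilde w],$$
*where $\tilde\zeta\in Z_2$, $\tilde\zeta\to\zeta$, $\nabla_zW(\tilde\zeta)\to v$ and $\tilde w\to w$. We put $Q:=-\infty$ if there are no such $\tilde\zeta$.*

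All these objects are definable. We record three properties of contacts.

First, $F(\zeta,q)\ge0$ and the Lipschitz bound on $R$ give

$$\|z-q\|\ge r-m\eta\|q-p\|\qquad\text{for all }q\in\Omega. \tag{5}$$

Second, $\zeta$ and $v$ determine $p$. Indeed, two minimizers on the same ray from $z$ satisfy $\|p_1-p_2\|=|R(p_1,\eta,s)-R(p_2,\eta,s)|\le m\eta\|p_1-p_2\|$, so they coincide. By compactness and (4), it follows that in the limit defining $Q$ all points of $\Pi(\tilde\zeta)$ converge to $p$.

Third, along a definable curve of contacts $(\zeta(t),p(t))$, the function
$$\mathcal R(t,\tau):=R(p(\tau),\eta(t),s(t))$$
is smooth by (S2). Since $\tau\mapsto F(\zeta(t),p(\tau))$ is minimal at $\tau=t$,

$$v\cdot p'=-\partial_\tau\mathcal R(t,t). \tag{6}$$

We now let $\eta$ tend to zero very slowly with $s$. Put

$$\bar\eta(s):=\frac1{2m+\log(1+1/s)}.$$

Then $s/\bar\eta(s)^N\to0$ as $s\downarrow0$, for every $N$. Also $0<s\bar\eta'/\bar\eta\le1/(2m)$, so (2) gives

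$$\frac{d}{ds}R(p,\bar\eta(s),s)\ge\frac{R}{2Ds}>0. \tag{7}$$

**Lemma 3.2.** *Let $A\subset(0,1/m)\times(0,+\infty)$ be definable, with $\inf\{s\mid(\eta,s)\in A\}>0$ for each $\eta$. Then $(\bar\eta(s),s)\notin A$ for all small $s>0$.*

*Proof.* The minimum of $1$ and this infimum is a positive definable function of $\eta$. By (S2), it exceeds some power $\eta^N$ for small $\eta$. On the other hand, $s<\bar\eta(s)^N$ for small $s$. □

**Lemma 3.3.** *There is $s_0>0$ such that, for $s<s_0$ and $\zeta=(z,\bar\eta(s),s)$, no two contacts $(\zeta,p_1)$ and $(\zeta,p_2)$ have opposite directions.*

*Proof.* Fix $\eta$ and suppose that such pairs exist, with $\zeta=(z,\eta,s)$, for arbitrarily small $s$. By (S1) there is a definable curve of them with $s(t)\to0$, and so $s'>0$. Differentiating $F(\zeta(t),p_j(t))=0$ and using (6), we get
$$v_j\cdot z'=\partial_sR(p_j,\eta,s)\,s'>0,\qquad j=1,2.$$
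This contradicts $v_1=-v_2$. Now apply Lemma 3.2. □

Let $\varphi\ge0$ be a $C^\infty$ function on $\mathbb R^{n+2}$ with integral one, positive exactly on the open unit ball. Put $W_\sigma(\zeta):=\int W(\zeta+\sigma\xi)\varphi(\xi)\,d\xi$. The next lemma shows that lower curvature bounds pass from $W_\sigma$ to nearby contacts.

**Lemma 3.4.** *Let $J\subset(0,+\infty)$ be a compact interval and $\alpha>0$. For all sufficiently small $\sigma>0$, the following hold at every $\zeta=(z,\bar\eta(s),s)$ with $s\in J$ and $W_\sigma(\zeta)=0$.*

1. *If $\nabla_zW_\sigma(\zeta)=0$, then $\nabla_z^2W_\sigma(\zeta)$ has a negative eigenvalue.*
2. *Suppose that $J\subset(0,s_0)$ and $\nabla_zW_\sigma(\zeta)\neq0$, and let $u:=\nabla_zW_\sigma(\zeta)/\|\nabla_zW_\sigma(\zeta)\|$. Let $B$ be a symmetric matrix with $\|B\|\le1/\alpha$ and*
$$B[w,w]+\frac{\nabla^2_zW_\sigma(\zeta)[w,w]}{\|\nabla_zW_\sigma(\zeta)\|}\ge0\qquad\text{for all }w\perp u .$$
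*Then there is a contact $(\zeta^*,p)$, with $\zeta^*=(z^*,\bar\eta(s^*),s^*)$, $s^*\in J$ and direction $v$, such that $\|z^*-z\|\le\alpha$, $\|v-u\|\le\alpha$ and*
$$B[w,w]+Q(\zeta^*,p;w)\ge-\alpha\|w\|^2\qquad\text{for all }w\perp v .$$

*Proof.* Suppose that one of the items fails at points $\zeta^k$, with $\sigma_k\to0$. These points are bounded by (3). We may thus assume that $\zeta^k\to\zeta^*=(z^*,\bar\eta(s^*),s^*)$ and, for item 2, that $u^k\to u$ and $B_k\to B$. Then $W(\zeta^*)=0$, so $\zeta^*\in Z$.

Let $E:=\mathbb R^n$ for item 1 and $E:=u^\perp$ for item 2. Recall that $\|\nabla_zW_\sigma\|\le1$. In both cases, every $w\in E$ is a limit of vectors $w^k$ such that

$$\nabla_zW_{\sigma_k}(\zeta^k)\cdot w^k=0,\qquad \nabla^2_zW_{\sigma_k}(\zeta^k)[w^k,w^k]\ge-\|w^k\|^2/\alpha. \tag{8}$$

We identify $w$ with $(w,0,0)\in\mathbb R^{n+2}$. On the ball of radius $2$, the functions
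$$\omega_k(\xi):=\big(W(\zeta^k+\sigma_k\xi)-W(\zeta^k)\big)/\sigma_k$$
are uniformly Lipschitz, and $\omega_k-C\sigma_k\|\cdot\|^2$ is concave for a constant $C$. A subsequence converges uniformly to a concave function $\omega$, and then $\nabla\omega_k\to\nabla\omega$ almost everywhere [14, Theorem 24.5].

Since $\sigma_k\nabla_z^2W_{\sigma_k}(\zeta^k)[w^k,w^k]=\int\omega_k\,\partial^2_{w^k}\varphi$, the second part of (8) gives $\int\omega\,\partial_w^2\varphi\ge0$. The distributional Hessian of $\omega$ is a negative semidefinite matrix of measures. Therefore $\partial_w^2\omega=0$ on the open unit ball, and semidefiniteness forces $\nabla\partial_w\omega=0$ there. So $\partial_w\omega$ is constant on this ball. The constant is zero, because $\int\varphi\,\partial_w\omega=0$ by the first part of (8). Thus $\nabla_z\omega\perp E$ almost everywhere on the unit ball.

On the other hand, by (4) and compactness, for almost every $\xi$ the vector
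$$\nabla_z\omega(\xi)=\lim_k\nabla_zW(\zeta^k+\sigma_k\xi)$$
is the direction of a contact at $\zeta^*$. In particular, it is a unit vector. For item 1 this is already a contradiction.

For item 2 we obtain $\nabla_z\omega=\pm u$ almost everywhere on the unit ball, and only one sign occurs by Lemma 3.3. The sign is positive, because $\int\varphi\,\nabla_z\omega=\lim\nabla_zW_{\sigma_k}(\zeta^k)$ is a nonnegative multiple of $u$. Hence there is a contact $(\zeta^*,p)$ with direction $u$, and $\|\nabla_zW_{\sigma_k}(\zeta^k)\|\to1$.

By semiconcavity, the distributional Hessian of $W$ is negative semidefinite on the null set $Z\setminus Z_2$. Thus
$$\nabla^2_zW_{\sigma_k}(\zeta^k)[w^k,w^k]\le\int\nabla_z^2W(\zeta^k+\sigma_k\xi)[w^k,w^k]\,\varphi(\xi)\,d\xi .$$
The integrands are uniformly bounded above, so by Fatou's lemma the upper limit of the right-hand side is at most $Q(\zeta^*,p;w)$. It follows that $B[w,w]+Q(\zeta^*,p;w)\ge0$ for all $w\perp u$. The contact $(\zeta^*,p)$ then satisfies the conclusion of item 2 for large $k$, a contradiction. □

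**Theorem 3.1.** *The set $\Omega$ has a coercive smooth description $\Phi$ of class $C^\infty$ with the following properties.*

1. *If $z\notin\Omega$ and $\nabla\Phi(z)=0$, then $\nabla^2\Phi(z)$ has a negative eigenvalue.*
2. *Let $x^k\to\bar x\in\Omega$ with $\nabla\Phi(x^k)\ne0$, and put $u^k:=\nabla\Phi(x^k)/\|\nabla\Phi(x^k)\|$. Let $\{B_k\}$ be a bounded sequence of symmetric matrices such that*
$$B_k[w,w]+\frac{\nabla^2\Phi(x^k)[w,w]}{\|\nabla\Phi(x^k)\|}\ge0\qquad\text{for all }w\perp u^k .$$
*Then, for large $k$, there are contacts $(\zeta^k,p^k)$ with $\zeta^k=(z^k,\bar\eta(s_k),s_k)$, $s_k\to0$, radii $r_k$ and directions $v^k$, and there are numbers $\alpha_k=o(r_k)$, such that $\Phi(x^k)$, $\|z^k-x^k\|$ and $\|v^k-u^k\|$ are at most $\alpha_k$ and*
$$B_k[w,w]+Q(\zeta^k,p^k;w)\ge-\alpha_k\|w\|^2\qquad\text{for all }w\perp v^k .$$

*Proof.* Let $r_-(s):=\min_{p\in\Omega}R(p,\bar\eta(s),s)$. By (3) and (7), this function increases from $0$ to $+\infty$. For $j\in\mathbb Z$, let $J_j:=[2^{-j-1},2^{-j}]$. We choose a smooth positive function $\sigma(s)$ and put
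$$V(z,s):=W_{\sigma(s)}(z,\bar\eta(s),s).$$
Using a partition of unity with small positive coefficients, we can make $\sigma$ and $|\sigma'|$ as small as we wish on each $J_j$. We make them so small that Lemma 3.4 applies on $J_j$ with $\alpha=4^{-j}$, and that for all $z$ and $s$,

$$|V(z,s)-W(z,\bar\eta(s),s)|\le r_-(s)/2,\qquad \partial_sV(z,s)<0. \tag{9}$$

To see that (9) can be achieved, note that wherever $W$ is differentiable, its derivatives in $(\eta,s)$ are those of $-R(p,\cdot,\cdot)$ with $p\in\Pi(\zeta)$. Hence, near the points $(z,\bar\eta(s),s)$ with $s\in J_j$, and uniformly in $z$, the gradient of $W$ is bounded, and by (7) the derivative of $W$ along $(0,\bar\eta'(s),1)$ is below a negative constant. The dependence of $\sigma$ on $s$ adds only $O(|\sigma'|)$ to $\partial_sV$.

If $z\notin\Omega$, then $V(z,s)\to\operatorname{dist}(z,\Omega)>0$ as $s\downarrow0$, and $V(z,s)\to-\infty$ as $s\to+\infty$. So $V(z,\cdot)$ has a unique zero $\Psi(z)$, and $\Psi$ is $C^\infty$ outside $\Omega$ by the implicit function theorem. By (3) and (9),
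$$\tfrac12r_-(\Psi(z))\le\operatorname{dist}(z,\Omega)\le\tfrac32\Psi(z)^{1/(m+1)}.$$
Thus $\Psi$ is coercive and extends continuously by zero to $\Omega$.

Let $\chi_j$ be a $C^\infty$ function that equals $0$ for $s\le2^{-j-1}$, equals $1$ for $s\ge2^{-j+1}$, and has positive derivative in between. Each $\chi_j\circ\Psi$ is $C^\infty$ on $\mathbb R^n$ with bounded derivatives. Define
$$\Phi:=\sum_{j\in\mathbb Z}c_j\,\chi_j\circ\Psi .$$
For $j\le0$ we take $c_j=1$; this part of the sum is locally finite. For $j\ge1$ we take $0<c_j\le8^{-j}$ so small that the series converges in every $C^\ell$ norm. Then $\Phi$ is a coercive smooth description of class $C^\infty$.

Outside $\Omega$, $\Phi$ is a function of $\Psi$ with positive derivative. Differentiating $V(z,\Psi(z))=0$ twice, we find $\kappa(z)>0$ such that, at $s=\Psi(z)$,
$$\nabla\Phi=\kappa\nabla_zV,\qquad \nabla^2\Phi[w,w]=\kappa\nabla^2_zV[w,w]\quad\text{whenever }\nabla\Phi\cdot w=0 .$$
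Item 1 now follows from item 1 of Lemma 3.4.

For item 2, choose $j_k$ with $\Psi(x^k)\in J_{j_k}$, so that $j_k\to+\infty$, and put $\alpha_k:=4^{-j_k}$. For large $k$, item 2 of Lemma 3.4 provides the contacts, with $s_k\in J_{j_k}$. We also have $\Phi(x^k)\le\sum_{j\ge j_k}8^{-j}\le\alpha_k$. Finally, by (3), $r_k$ is at least a constant multiple of $2^{-j_k}$, so $\alpha_k=o(r_k)$. □

## 4 Global convergence without constraint qualifications

Throughout this section, Algorithm 1 uses the function $\Phi$ of Theorem 3.1. At points where $\nabla f\ne0$ we write
$$\nu(x):=-\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad B(x):=\frac{\nabla^2f(x)}{\|\nabla f(x)\|}.$$

**Theorem 4.1.** *Let $\Omega$ be nonempty, compact and subanalytic, and let $f$ be of class $C^2$. Every limit point $\bar x$ of a sequence generated by Algorithm 1 is feasible and M-stationary.*

*Proof.* Passing to a subsequence, assume that $x^k\to\bar x$. Step 1 states that, at $x^k$,

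$$\|\nabla f+\lambda_k\nabla\Phi\|\le\varepsilon_k,\qquad \nabla^2f+\lambda_k\nabla^2\Phi+\rho_k\nabla\Phi\nabla\Phi^T+\varepsilon_kI\succeq0. \tag{10}$$

Suppose that $\Phi(\bar x)>0$. Since $\lambda_k/\rho_k\to\Phi(\bar x)$, dividing (10) by $\rho_k$ gives $\nabla\Phi(\bar x)=0$ and $\nabla^2\Phi(\bar x)\succeq0$. This contradicts Theorem 3.1, so $\bar x\in\Omega$.

We may assume that $\nabla f(\bar x)\ne0$. As $\nabla\Phi(x^k)\to0$, (10) gives $|\lambda_k|\to+\infty$ and $\nabla\Phi(x^k)\ne0$ for large $k$. Since $\{\bar\lambda_k\}$ is bounded, $\lambda_k>0$ for large $k$ and

$$\rho_k\Phi(x^k)\to+\infty. \tag{11}$$

By (10), item 2 of Theorem 3.1 applies with
$$B_k:=\frac{\nabla^2f(x^k)+\varepsilon_kI}{\lambda_k\|\nabla\Phi(x^k)\|}=B(x^k)+O(\varepsilon_k),$$
and $u^k=\nu(x^k)+O(\varepsilon_k)$. We obtain contacts $(\zeta^k,p^k)$ and numbers $\delta_k=\alpha_k+O(\varepsilon_k)$ such that

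$$\begin{gathered}\|z^k-x^k\|\le\delta_k,\qquad\|v^k-\nu(x^k)\|\le\delta_k,\\ B(x^k)[w,w]+Q(\zeta^k,p^k;w)\ge-\delta_k\|w\|^2\quad\text{for all }w\perp v^k.\end{gathered} \tag{12}$$

Here $r_k$, $\delta_k$ and $\eta_k:=\bar\eta(s_k)$ tend to zero, $p^k\to\bar x$, and $v^k\to\bar\nu:=\nu(\bar x)$.

Let $p^k+r_kd^k$ be a projection of $p^k+r_kv^k/2$ onto $\Omega$. Then $\|d^k-v^k/2\|\le1/2$, while (5) gives $\|v^k-d^k\|\ge1-m\eta_k\|d^k\|$. Any cluster point $d$ of $\{d^k\}$ satisfies $2\bar\nu\cdot d\le\|d\|^2\le\bar\nu\cdot d$, so $d=0$. Hence the regular normals $v^k/2-d^k\in\widehat N_\Omega(p^k+r_kd^k)$ converge to $\bar\nu/2$, and $\bar\nu\in N_\Omega(\bar x)$. □

To reach B-stationarity, we will show that the distance from $p^k$ to the set $X_i$ containing $\bar x$ is $o(r_k)$. The first step is a bound on the curvature along curves of contacts. It uses Whitney's condition (a) in the manner of the projection formula of [9].

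**Lemma 4.1.** *Along a definable curve of contacts $(\zeta(t),p(t))$, the vector $w:=p'-(v\cdot p')v$ satisfies*
$$Q(\zeta,p;w)\le v'\cdot w+\partial_t\partial_\tau\mathcal R(t,t).$$

*Proof.* Let $g(t):=\nabla_\zeta F(\zeta(t),p(t))$, $H(t):=\nabla^2_\zeta F(\zeta(t),p(t))$ and $\beta:=g'-H\zeta'$. Let $\Gamma$ be the graph of $\nabla W$ over $Z_2$. Its tangent spaces are the graphs of the Hessians of $W$. Take a stratification as in (S4) that is compatible with $\Gamma$. For small $t$, the curve $(\zeta(t),g(t))$ lies in one stratum, so $(\zeta',g')$ is tangent to that stratum.

Fix such a $t$, and assume that $Q(\zeta,p;w)>-\infty$. Let $\zeta^k\in Z_2$ and $w^k\to w$ attain the upper limit defining $Q$, and let $p^k\in\Pi(\zeta^k)$. We know that $p^k\to p$, so $(\zeta^k,\nabla W(\zeta^k))\to(\zeta,g)$. By condition (a), along a subsequence there are $\xi^k\to\zeta'$ with $\nabla^2W(\zeta^k)\xi^k\to g'$.

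By (4), $A_k:=\nabla^2_\zeta F(\zeta^k,p^k)-\nabla^2W(\zeta^k)\succeq0$, and we have $A_k\xi^k\to-\beta$. Identify $w$ with $(w,0,0)$ as before. From $A_k[w^k,w^k]\ge2A_k[w^k,\xi^k]-A_k[\xi^k,\xi^k]$ we obtain

$$Q(\zeta,p;w)\le H[w,w]+2\beta\cdot w-\beta\cdot\zeta'. \tag{13}$$

By the chain rule, $\beta$ is the derivative of $\tau\mapsto\nabla_\zeta F(\zeta(t),p(\tau))$ at $\tau=t$. Its $z$-component is $-w/r$. Therefore
$$H[w,w]=\frac{\|w\|^2}r,\qquad\beta\cdot w=-\frac{\|w\|^2}r,\qquad-\beta\cdot\zeta'=\frac{w\cdot z'}r+\partial_t\partial_\tau\mathcal R(t,t).$$
Since $z=p+rv$, we have $w\cdot z'=\|w\|^2+r\,v'\cdot w$. Substituting in (13) gives the result. □

Let $U$ be a closed ball on which $f$ is definable and $\nabla f\neq0$. Let $\mathcal C$ be the definable set of all triples $(x,\zeta,p)$ such that $x\in U$, $(\zeta,p)$ is a contact, and

$$\begin{gathered}\|z-x\|\le r,\qquad\|v-\nu(x)\|\le r,\\ B(x)[w,w]+Q(\zeta,p;w)\ge-r\|w\|^2\quad\text{for all }w\perp v.\end{gathered} \tag{14}$$

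The next lemma is where the particular form of (1) matters.

**Lemma 4.2.** *Consider a definable curve in $\mathcal C$ along which $r/\eta\to0$. For every $i$ such that $d_i(p(t))\to0$, we have $\eta\,d_i(p)/r\to0$.*

*Proof.* Let $\Delta:=\partial_t\partial_\tau\mathcal R(t,t)$. We first compute the limit of $t^2\Delta/r$, and then show that (14) forces this limit to be nonnegative.

Let $a$, $a_0$ and $a_i$ be the orders of $r(t)$, $\eta(t)$ and $d_i(p(t))$. Then $a_0,a_i\ge0$, and $b:=a-a_0$ satisfies $0<b\le a$. Let $\ell_i$ be the logarithmic derivative of $d_i(p(t))$, so that $t\ell_i\to a_i$. If $d_i(p(t))$ vanishes identically, put $\ell_i:=0$ and $a_i:=0$.

Regard $\theta_i$ and $D$ as functions of $(t,\tau)$, as we do for $\mathcal R$. By (2) and the definition of $\theta_i$,

$$\partial_\tau\mathcal R=-\frac{\mathcal R}{D}\sum_i\theta_i\,\ell_i(\tau),\qquad \partial_t\theta_i=\theta_i(1-\theta_i)\Big(\frac{\eta'}\eta-\frac{\partial_t\mathcal R}{\mathcal R}\Big). \tag{15}$$

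Let $\bar\theta_i\in[0,1]$ and $\bar D$ be the limits of $\theta_i(t,t)$ and $D(t,t)$, and put
$$M:=\frac1{\bar D}\sum_i\bar\theta_ia_i,\qquad S:=\sum_i\bar\theta_i(1-\bar\theta_i).$$
At $\tau=t$ we have $r'=\partial_t\mathcal R+\partial_\tau\mathcal R$. Hence (15) gives
$$\frac{t\,\partial_\tau\mathcal R}r\to-M,\qquad\frac{t\,\partial_t\mathcal R}r\to a+M,$$
$$t\,\partial_t\theta_i\to-(b+M)\bar\theta_i(1-\bar\theta_i),\qquad t\,\partial_tD\to(b+M)S .$$

Let $K:=\{i\mid0<\bar\theta_i<1\}$. For $i\in K$, the quotient $\eta d_i/r$ has a finite positive limit, so $a_i=b$. Differentiating the first formula in (15) with respect to $t$, we find

$$\lim_{t\downarrow0}\frac{t^2\Delta}r=-(a+M)M+\frac{(b+M)^2S}{\bar D}\le-\frac{b+M}{\bar D}\Big(M(\bar D-S)-bS\Big). \tag{16}$$

We claim that this limit is negative if $M>0$. This is clear when $K=\emptyset$, since then $S=0$. Otherwise, let $S_1:=\sum_{i\in K}\bar\theta_i$ and $S_2:=\sum_{i\in K}\bar\theta_i^2$. Then
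$$S=S_1-S_2,\qquad \bar D\ge1+|K|-S_1,\qquad M\ge\frac{bS_1}{\bar D},\qquad\bar D-S=1+\sum_i(1-\bar\theta_i)^2>0 .$$
Consequently,
$$M(\bar D-S)-bS\ \ge\ \frac b{\bar D}\big(\bar DS_2-S_1S\big)\ \ge\ \frac b{\bar D}\big((1+|K|)S_2-S_1^2\big)\ >\ 0$$
by the Cauchy–Schwarz inequality. This proves the claim.

Now let $w$ be as in Lemma 4.1 and put $e:=v-\nu(x)$. Since $p$ and $x$ are bounded, (S2) shows that $w$ and $x'$ are $o(1/t)$. Since $\|e\|\le r$ and $\|x-p\|\le2r$, it also shows that $e'$ and $x'-p'$ are $O(r/t)$. By (6) and (15), $v\cdot p'=O(r/t)$. Hence $w-x'=O(r/t)$.

The derivative of $\nu(x(t))$ is $-(I-\nu\nu^T)B(x)x'$, and $\nu\cdot w=-e\cdot w$ because $w\perp v$. Therefore
$$B(x)[w,w]+v'\cdot w=B(x)[w,w-x']-(e\cdot w)\,B(x)[\nu,x']+e'\cdot w=o(r/t^2).$$
Also $r\|w\|^2=o(r/t^2)$. Combining (14) with Lemma 4.1, we conclude that the limit in (16) is nonnegative.

Thus $M=0$, that is, $\bar\theta_ia_i=0$ for all $i$. If $d_i(p(t))\to0$, then either this function vanishes identically or $a_i>0$. In both cases $\bar\theta_i=0$, which is the assertion. □

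We can now prove the main result.

**Theorem 4.2.** *Let $\Omega$ be nonempty, compact and subanalytic, and let $f$ be of class $C^2$. Let $\bar x$ be a limit point of a sequence generated by Algorithm 1, with $\{\rho_k\varepsilon_k\}$ bounded. If $f$ is subanalytic in a neighborhood of $\bar x$, then $\bar x$ is feasible and B-stationary.*

*Proof.* By Theorem 4.1, $\bar x\in\Omega$. We may assume that $\nabla f(\bar x)\ne0$, and we use the sequences from the proof of that theorem. Define $\mathcal C$ with a small ball $U$ centred at $\bar x$. By (11), $\varepsilon_k=O(1/\rho_k)=o(\Phi(x^k))$. As $\Phi(x^k)\le\alpha_k=o(r_k)$, we get $\delta_k=o(r_k)$. So (12) shows that $(x^k,\zeta^k,p^k)\in\mathcal C$ for large $k$. Let $i$ be the index with $\bar x\in X_i$.

First, $d_i(p^k)\le r_k/\eta_k$ for large $k$. Indeed, by (3), $r_k\le\eta_k^2$ for large $k$. If the assertion failed, (S1) would give a definable curve in $\mathcal C$ along which $p\to\bar x$, $\eta\to0$, $r\le\eta^2$ and $\eta d_i(p)/r>1$. This contradicts Lemma 4.2.

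Next, let $A$ be the set of pairs $(\eta,s)$ that occur in some element of $\mathcal C$ with
$$\eta r\le d_i(p)\le r/\eta .$$
Fix $\eta$ and suppose that $(\eta,s)\in A$ for arbitrarily small $s$. Then (S1) gives a definable curve in $\mathcal C$ with constant $\eta$, along which $r\to0$, $d_i(p)\to0$ and $\eta d_i(p)/r\ge\eta^2$. This again contradicts Lemma 4.2. Hence Lemma 3.2 applies, and $(\eta_k,s_k)\notin A$ for large $k$.

Together, these two facts give $d_i(p^k)<\eta_kr_k$ for large $k$. Choose $y^k\in X_i$ with $\|y^k-p^k\|\le\eta_kr_k$, and let $d\in T_\Omega(\bar x)$. By Lemma 3.1 with $t_k=r_k$, there are points $q^k\in\Omega$ with
$$q^k=p^k+r_kd+o(r_k).$$
Inserting them in (5), dividing by $r_k$ and taking limits, we obtain $\|\bar\nu-d\|\ge1$, that is, $2\bar\nu\cdot d\le\|d\|^2$. Since $T_\Omega(\bar x)$ is a cone, $\bar\nu\cdot d\le0$. Thus $-\nabla f(\bar x)\in\widehat N_\Omega(\bar x)$. □

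**Corollary 4.1.** *Let $f$, $h$ and $g$ be real analytic on $\mathbb R^n$, and let $\Omega=\{x\mid h(x)=0,\ g(x)\le0\}$ be nonempty and compact. If $\{\rho_k\varepsilon_k\}$ is bounded, every limit point of Algorithm 1 is feasible. It is a KKT point for the constraints $h$ and $g$ whenever these satisfy Guignard's CQ at that point.*

*Proof.* The set $\Omega$ and the function $f$ are subanalytic, so Theorem 4.2 applies. Guignard's CQ says that $\widehat N_\Omega(\bar x)$ is the KKT cone of $h$ and $g$ at $\bar x$. □

For almost every objective we obtain more, with no restriction on how fast the tolerances vanish. The generic properties used in the proof are of the type studied in [10].

**Theorem 4.3.** *Let $\Omega$ be nonempty, compact and subanalytic, and let $f_0$ be of class $C^2$. For almost every $c\in\mathbb R^n$, every limit point of every sequence generated by Algorithm 1 for $f(x):=f_0(x)-c\cdot x$ is a strict local minimizer of* (P).

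*Proof.* Stratify $\Omega$ as in (S4), compatibly with the sets $X_i$, so that on each stratum every $d_i$ is $C^2$ and either positive or identically zero. For $x$ in a stratum $Y$ we have $\widehat N_\Omega(x)\subset N_Y(x)$, so the graph of $\widehat N_\Omega$ has dimension at most $n$.

Call a pair $(x,y)$ in the graph of $N_\Omega$, with $x\in Y$, *exceptional* if $y$ is not in the interior of $\widehat N_\Omega(x)$ relative to $N_Y(x)$, or if $y=0$ and $\dim Y<n$. By (S5), the exceptional pairs form a definable set of dimension less than $n$. Its image under the $C^1$ map $(x,y)\mapsto\nabla f_0(x)+y$ has measure zero. By Sard's theorem, so does the set of critical values of this map on the normal bundle of each stratum. Take $c$ outside these sets. In particular, all critical points of $f$ on strata are then nondegenerate.

Let $\bar x$ be a limit point. By Theorem 4.1 it is M-stationary, and $(\bar x,-\nabla f(\bar x))$ is not exceptional. Let $Y$ be the stratum of $\bar x$. If $\nabla f(\bar x)=0$, then $Y$ is open and $\Phi$ vanishes near $\bar x$. So (10) gives $\nabla^2f(\bar x)\succeq0$, and the result follows from nondegeneracy.

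Assume now that $\nabla f(\bar x)\neq0$. Let $\pi$ be the projection onto $Y$ near $\bar x$. Suppose that $q^k\in\Omega\setminus Y$, $q^k\to\bar x$, and $(q^k-\pi q^k)/\|q^k-\pi q^k\|\to d$. Then $d\in N_Y(\bar x)$, and $d\in T_\Omega(\bar x)$ by Lemma 3.1. Since $\bar\nu+\delta d\in\widehat N_\Omega(\bar x)$ for small $\delta>0$, we get

$$\bar\nu\cdot d<0. \tag{17}$$

Hence $f(q)>f(\pi q)$ for all $q\in\Omega\setminus Y$ near $\bar x$. By nondegeneracy, it remains to show that the Hessian of $f|_Y$ at $\bar x$ is positive semidefinite.

We claim that a point $p\in\Pi(\zeta)$, with $\zeta\in Z$, lies in $Y$ whenever $p$ is close to $\bar x$, $v=(z-p)/\|z-p\|$ is close to $\bar\nu$, and $\eta$ is small. Indeed, minimality of $p$ gives $|v\cdot u|\le m\eta\|u\|$ for every $u$ tangent to the stratum of $p$. Along a sequence of counterexamples, Whitney's condition (b) would give $\bar\nu\cdot d=0$, contrary to (17).

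Let $\psi$ be a $C^2$ parametrization of $Y$ near $\bar x$, fix a vector $\xi$, and put $\gamma_q(\tau):=\psi(\psi^{-1}(q)+\tau\xi)$. By (2), the second derivative of $R(\gamma_q(\tau),\eta,s)$ at $\tau=0$ is $O(R)$, uniformly for $q$ near $\bar x$. This is because each $d_i$ is there either zero on $Y$ or bounded away from zero.

Take the contacts in (12), with $k$ large. Let $\tilde\zeta$ and $\tilde w$ be as in the definition of $Q(\zeta^k,p^k;\cdot)$, and let $q\in\Pi(\tilde\zeta)$. By the claim, $q\in Y$ and $p^k\in Y$. The function
$$\tau\mapsto F(\tilde\zeta+\tau\tilde w,\gamma_q(\tau))-W(\tilde\zeta+\tau\tilde w)$$
is minimal at $0$, so its second derivative there is nonnegative. Let $P_k$ be the orthogonal projection onto $(v^k)^\perp$. Passing to the limit $\tilde\zeta\to\zeta^k$, we obtain
$$Q(\zeta^k,p^k;w)\le\frac{\|P_k(w-\gamma_{p^k}'(0))\|^2}{r_k}-v^k\cdot\gamma_{p^k}''(0)+O(r_k).$$
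Choose $w=P_k\gamma'_{p^k}(0)$, which tends to $\gamma'_{\bar x}(0)$ because $\bar\nu\in N_Y(\bar x)$. Then (12) yields
$$B(\bar x)[\gamma_{\bar x}'(0),\gamma_{\bar x}'(0)]-\bar\nu\cdot\gamma_{\bar x}''(0)\ge0 .$$
This says that $(f\circ\gamma_{\bar x})''(0)\ge0$. As $\xi$ is arbitrary, the proof is complete. □

## 5 Illustrations and discussion of the assumptions

All the examples use the complementarity set
$$\Omega:=\{x\in\mathbb R^2\mid 0\le x_1\le1,\ 0\le x_2\le 1,\ x_1x_2=0\}.$$
These constraints satisfy Guignard's CQ at the origin. In each example, the origin is not B-stationary.

### 5.1 Keeping the constraints guarantees less

**Example 1.** Let $f(x):=-x_1$ and keep all the constraints in the subproblems. For $k\ge2$, the point $x^k:=(0,1/k)$ is an exact local minimizer and a KKT point of the subproblem. Hence $\{x^k\}$ is an admissible sequence for the method of [3], and it converges to the origin. By Theorem 4.2, the origin is never a limit point of Algorithm 1 with our description and $\{\rho_k\varepsilon_k\}$ bounded. Related failures in the presence of upper-level constraints are given in [8].

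### 5.2 The assumptions of Theorem 4.2 cannot be dropped

In the next three examples, $\Phi$ is an *arbitrary* smooth description of $\Omega$, and $\bar\lambda_k=0$.

**Example 2** (First-order stationarity is not enough)**.** Let $f(x):=-x_1-x_2$. By Sard's theorem, $\Phi$ has arbitrarily small regular values $t>0$. For these, $\Omega_t:=\{x\in[-1,2]^2\mid\Phi(x)\le t\}$ is a compact manifold with boundary, contained in the interior of the square. Let $c_t$ be the infimum, over paths in $\Omega_t$ from $(1,0)$ to $(0,1)$, of the maximum of $f$ on the path. The path along $\Omega$ gives $c_t\le0$. Every path meets the diagonal, so $c_t\to0$ as $t\to0$.

For small $t$, the level $c_t$ contains a KKT point $x_t$ of $f$ on $\Omega_t$. Otherwise, the flow of a descent field that points into $\Omega_t$ and is supported near this level would push a nearly optimal path below $c_t$. Thus $\nabla f(x_t)+\lambda_t\nabla\Phi(x_t)=0$ with $\lambda_t>0$ and $\Phi(x_t)=t$. Since $f(x_t)\to0$, we have $x_t\to0$, and therefore $\lambda_t\to+\infty$. So $x_t$ is an exact stationary point of $L_\rho(\cdot\,;0)$ for $\rho=\lambda_t/t\to+\infty$. The origin is here a topologically relevant saddle point in the sense discussed in [16].

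The last two examples use a standard fact: every strict local minimizer of (P) is a limit of local minimizers of $L_\rho(\cdot\,;0)$ as $\rho\to+\infty$.

**Example 3** (A $C^\infty$ objective is not enough)**.** Let $f(x):=-x_1+e^{-1/x_2^2}\sin(1/x_2)$, extended by continuity to $x_2=0$. Problem (P) has strict local minimizers $(0,t_j)$ with $t_j\downarrow0$. A diagonal argument gives exact local minimizers of the subproblems that converge to the origin. They satisfy Step 1 for any tolerances.

**Example 4** (The tolerances must be tied to the penalty parameters)**.** Let $f(x):=-x_1$. For $k\ge2$, the point $(0,1/k)$ is a strict local minimizer of $f_k(x):=f(x)+(x_2-1/k)^2/k$ on $\Omega$. For $\rho_k\ge k$ large enough, $f_k+\rho_k\Phi^2/2$ has a local minimizer $x^k$ within distance $1/k$ of that point. Then $x^k\to0$, and $x^k$ satisfies Step 1 for $f$ with $\varepsilon_k=2/k$.

## 6 Conclusions

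Strict constraint qualifications and lower-level sets both serve to compensate for a degenerate description of the feasible set. We have shown that every nonempty compact subanalytic set has a description for which neither is needed. With it, the fully penalized second-order augmented Lagrangian method has only feasible B-stationary limit points, provided that the objective is $C^2$ and subanalytic and the tolerances are $O(1/\rho_k)$. For the quality of limit points, the advantage of keeping constraints is therefore not intrinsic to this class of problems. It depends on the constraint functions and on the order of stationarity required from the subproblems.

Two questions remain open. The first is to find explicit and inexpensive functions with the same property for structured sets, such as matrices of bounded rank, for which formula (1) may serve as a guide. The second is whether one description of a lower-level set can be combined with arbitrary analytic upper-level constraints, under a linear independence condition as in [8], without losing B-stationarity.
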